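# Factorially Many Minima of the Mean-Field Free Energy in Deterministic Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mean-field annealing replaces a cost function on the $K^N$ labelings of $N$ sites by a free energy on factorial distributions. We show that this can raise the number of minima from exponential to factorial. At any prescribed temperature, a suitable convex function of the size of one of two clusters yields exactly $N!$ global minima. For three clusters and costs depending only on cluster sizes, computing the optimal mean-field free energy to exponentially small error is NP-hard, although the true free energy is computable in polynomial time. For fixed $K$, the worst-case number of disjoint wells of depth $Te^{-200\sqrt N}$ at temperature $T$ is $(N!)^{K-1}e^{O(N)}$. This number is reached over a wide temperature range by a cost function with a single local minimum. At one temperature, $N^{(K-1-o(1))N}$ minima also occur for a shift-invariant clustering objective of Hofmann, Puzicha, and Buhmann, on specially built graphs and with a finite charge for sites that have no neighbor in their cluster. All results concern exact mean-field averages, and the factorial examples use interactions of high order.

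**Index Terms**—Deterministic annealing, mean-field approximation, pairwise clustering, local minima, lower bounds.

## 1 Introduction

The appeal of *deterministic annealing* rests on the expectation that temperature simplifies an optimization problem. Hofmann, Puzicha, and Buhmann [1] developed the method for *arbitrary* partitioning cost functions. They needed this generality because their shift-invariant clustering objectives divide by occupation numbers and hence couple many sites at once. Their algorithm lowers the *mean-field free energy* one site at a time. This function is convex at high temperature, and at zero temperature it has at most $K^N$ isolated minima. It is natural to hope for a stronger theory in which the intermediate problems are never more complicated than the original one.

We show how far this hope fails, by answering three questions:

1) Can the mean-field problem have more optimal solutions than there are labelings, and can it be harder than the exact calculation it replaces?
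2) How many minima can the temperature create, and over what range of temperatures?
3) Does the effect occur for a normalized clustering objective?

Earlier work points mostly in the other direction. For random associative memories, statistical physics calculations show that lowering the gain reduces the expected number of attractors [2]. Convergence has been studied for proximal updates [3] and under contraction conditions [4], and accuracy and complexity for Ising models in [5]. The familiar hardness argument takes $T\to0$ and therefore needs a model whose ground states are already hard to find. Factorial counts are known for totally mixed Nash equilibria [6], but interior stationary points of a multilinear potential are never strict minima. Fixed points of belief propagation have recently been counted by algebraic methods [7]. The mean-field equations are transcendental, and for fixed $K$ fewnomial theory [8] bounds the number of their nondegenerate solutions by $2^{O(N^2)}$. We know of no earlier lower bound on the number of minima that is superexponential in $N$.

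Section 2 fixes the notation. Section 3 answers the first question by an exact identity. Its source is the study of entropy as a function of the elementary symmetric polynomials [9], [10], [11], in particular the integral representation used by Fannes [10]. Our contribution is to turn that representation into a design principle for cost functions.

Section 4 gives upper and lower bounds that match up to a factor $e^{O(N)}$ for wells of a specified depth. The upper bound combines the idea of counting only features that survive uniform approximation (see, e.g., [12]) with root-exponential rational approximation, which goes back to Newman [13]. Section 5 treats the objective $\mathcal H_A^{\rm pro}$ of [1]. Proofs are given in the Appendix.

## 2 Free Energy and Wells

A labeling of $N$ sites with $K\ge2$ labels is a Boolean $N\times K$ matrix $\mathbf M$ with a single 1 in each row. The cluster sizes are $P_\nu=\sum_iM_{i\nu}$. A cost function $\mathcal H$ assigns a real number to each labeling.

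Let $\mathcal Q$ be the polytope of row-stochastic $N\times K$ matrices. A point $q\in\mathcal Q$, with columns $q^\nu$, describes the distribution under which the sites are independent and site $i$ has label $\nu$ with probability $q_{i\nu}$. The mean-field free energy is

$$\mathcal F_T(q)=\langle\mathcal H\rangle_q+T\sum_{i,\nu}q_{i\nu}\log q_{i\nu}.\tag{1}$$

The average $\langle\mathcal H\rangle_q$ is a polynomial of degree at most $N$ which is affine in each row. The asynchronous update of [1] minimizes (1) over one row.

A *well of depth* $\delta>0$ of a continuous function $F$ is an open set $U\subseteq\mathcal Q$ containing a *base point* $q^\circ$ such that $F\ge F(q^\circ)+\delta$ on $\partial U$. Openness and boundary refer to the topology of $\mathcal Q$. Wells have three elementary properties:

1) Every well contains a local minimum, found by minimizing over its closure.
2) Changing $F$ by at most $\eta<\delta/2$ on the closure leaves a well of depth $\delta-2\eta$.
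3) Asynchronous updates started at the base point never leave a well of $\mathcal F_T$, whatever the visitation schedule. Indeed, $\mathcal F_T$ is convex in each row, so it does not increase along the segment traversed by an update.

At $T=0$, one sweep of updates can be chosen to end at a labeling. Hence $\mathcal F_0$ has at most $K^N$ disjoint wells.

## 3 Cost Functions of Cluster Sizes

For $p\in(0,\infty)^n$ and $x\in[0,\infty)^n$, define

$$\Psi_p(x)=\int_0^\infty\big(\rho(\tau)-1-\log\rho(\tau)\big)\,d\tau,\qquad \rho(\tau)=\prod_{i=1}^n\frac{\tau+x_i}{\tau+p_i}.\tag{2}$$

The integrand is nonnegative. It vanishes identically if and only if $x$ is a permutation of $p$. The main observation is that sums of such functions are free energies.

**THEOREM 1.** *Let $T>0$ and let $p$ be an $N\times K$ matrix with positive entries. There are convex functions $f_\nu:\{0,\dots,N\}\to\mathbb R$ such that $\mathcal H=\sum_\nu f_\nu(P_\nu)$ has the free energy*

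$$\mathcal F_T(q)=T\sum_{\nu=1}^K\Psi_{p^\nu}(q^\nu).\tag{3}$$

*Thus $\mathcal F_T(q)\ge0$, with equality exactly when every column of $q$ is a permutation of the corresponding column of $p$.*

**COROLLARY 1.** *Let $T>0$.*

1) *For $K=2$ and any distinct $p_1,\dots,p_N\in(0,1)$, there is a convex $f$ such that the free energy of $\mathcal H=f(P_1)$ has exactly $N!$ global minima. Their first columns are the permutations of $(p_1,\dots,p_N)$.*
2) *For $N\ge K$, there is a cost function $\sum_\nu f_\nu(P_\nu)$ whose free energy has finitely many, and at least $(N/(16K))^{(K-1)N}$, global minima.*

The Gibbs distribution of these cost functions treats all sites alike. Nevertheless, in part 1 every optimal factorial approximation gives all sites different marginals. This is an effect of the entropy term. Without it, Hoeffding [14] showed that the extremes of $\langle f(P_1)\rangle$ at fixed mean are attained with at most one marginal value other than 0 and 1.

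Four sites suffice to exceed the number of labelings. With spins $s_i=2M_{i1}-1$ and $T=1$, take

$$\mathcal H=\alpha_2\sum_{i<j}s_is_j+\alpha_4\,s_1s_2s_3s_4,\qquad \alpha_2=\tfrac57\log\tfrac{81}8,\quad \alpha_4=\tfrac{125}{84}\log\tfrac{27}{16}.$$

The magnetizations $m=(\frac35,-\frac35,\frac45,-\frac45)$ satisfy the stationarity conditions $\operatorname{artanh}m_i=\alpha_2m_i-\frac{144}{625}\alpha_4/m_i$. Stationarity at a point with distinct entries determines a cost $f(P_1)$ up to a constant, because the Jacobian of the elementary symmetric polynomials is a Vandermonde determinant. So this is the cost function of Corollary 1, with 24 global minima and 16 labelings. Disjoint copies give $24^{N/4}>2.2^N$ global minima with interactions of bounded order and strength.

With three labels, the permutations in Theorem 1 must be coordinated so that the rows sum to one. This encodes a matching problem.

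**THEOREM 2.** *Let $K=3$, $T=1$, and $\mathcal H=\sum_\nu f_\nu(P_\nu)$. The input consists of rational tables $f_\nu(0),\dots,f_\nu(N)$ and a rational $\epsilon>0$, all written in binary. Computing $\min_{\mathcal Q}\mathcal F_1$ to additive error $\epsilon$ is NP-hard. In contrast, a minimizer of $\mathcal H$, and the true free energy $-\log\sum_{\mathbf M}e^{-\mathcal H(\mathbf M)}$ to error $\epsilon$, can be computed in polynomial time.*

## 4 The Worst-Case Number of Wells

The cost functions of Section 3 are tuned to one temperature, which a cooling schedule might skip. The next construction removes this dependence. It reserves $o(N)$ sites as a *thermometer*, whose averages measure $T$ and rescale the remaining costs accordingly.

**THEOREM 3.** *For fixed $K$ and all sufficiently large $N$, there are $n=N-O(N^{5/6})$ and a cost function $\mathcal H$ with the following properties.*

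1) *Moving any site from another label to label $K$ strictly lowers $\mathcal H$. Thus $\mathcal H$ has only one local minimum under single-site changes, and one greedy sweep finds it.*
2) *For every $T\in[1,2^{N^{1/3}}]$, the free energy $\mathcal F_T$ has $(n!)^{K-1}$ disjoint wells of depth $Te^{-200\sqrt N}$.*

These wells are shallow, and they lie very close together. No cost function has substantially more wells of this depth, however large its values are.

**THEOREM 4.** *Let $\mathcal H$ be any cost function, $T>0$, $L\ge0$, and $J=\lceil\log_2(40KNe^L)\rceil$. The number of disjoint wells of $\mathcal F_T$ of depth $Te^{-L}$ is at most*

$$2^{KN}(N+8J^2)^{(K-1)N}.$$

For $L=O(\sqrt N)$ we have $J^2=O(N)$, while $n!\ge N!/N^{N-n}=N!\,e^{-o(N)}$ in Theorem 3. Stirling's formula and a rescaling of $\mathcal H$ give the following.

**COROLLARY 2.** *Fix $K\ge2$, $C\ge200$, and $T>0$. The maximum over all cost functions of the number of disjoint wells of depth $Te^{-C\sqrt N}$ lies between $(N!)^{K-1}e^{-o(N)}$ and $(N!)^{K-1}e^{O(N)}$.*

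## 5 Normalized Clustering of Proximity Data

Consider a loop-free graph with neighborhoods $\mathcal N_i$ and symmetric dissimilarities $D_{ij}$ on its edges. The objective $\mathcal H_A^{\rm pro}$ of [1] charges each site its average dissimilarity to the neighbors in its own cluster:

$$\mathcal H_A^{\rm pro}(\mathbf M)=\sum_{i,\nu}M_{i\nu}\frac{\sum_{j\in\mathcal N_i}M_{j\nu}D_{ij}}{\sum_{j\in\mathcal N_i}M_{j\nu}}.\tag{4}$$

In [1], a site without such a neighbor makes the cost infinite. The exact average in (1) is then infinite throughout the interior of $\mathcal Q$. We therefore charge such a site the largest dissimilarity in the graph. This preserves the invariance required in [1]: replacing $D$ by $aD+c$, with $a>0$, replaces $\mathcal H$ by $a\mathcal H+Nc$.

**THEOREM 5.** *Let $r\ge K\ge2$ and $n\ge1$ be integers, and put $N=n+K(2r+1)$. There are a graph on $N$ sites with at most $K(2r+1)N$ edges, dissimilarities in $[0,1]$, and a temperature $T>0$ for which the free energy of (4), with the above convention, has at least*

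$$\binom{r-1}{K-1}^{n}(n+1)^{-Kr}\tag{5}$$

*disjoint wells of positive depth. The dissimilarities can be taken to be the $\chi^2$-statistics of $N$ histograms.*

For fixed $K$, the choice $r=\lfloor N/\log N\rfloor$ gives at least $(cN/\log N)^{(K-1)N}$ local minima for large $N$, where $c=c(K)>0$. For $K=2$ and $r=10$, the average degree is at most 84, the neighborhood size used in the experiments of [1]. There are then at least $9^{N-42}/N^{20}$ local minima, compared with $2^N$ labelings.

## 6 Conclusion

In the generality of [1], deterministic annealing admits no guarantee that the free energy is simpler than the cost function. A single local minimum can turn into $(N!)^{K-1}e^{-o(N)}$ wells, which is optimal up to a factor $e^{O(N)}$ at the depth considered. Unless P = NP, there is also no polynomial-time method for optimizing the approximation to high accuracy, even on a class of exactly solvable models.

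These are worst-case statements about the exact free energy (1). They do not say that a typical annealing run fails. Nor do they cover random neighborhoods, or the implementation in [1] that averages numerators and denominators separately. We leave open whether the upper bound of Corollary 2 holds without a depth restriction, and whether quadratic cost functions can have superexponentially many isolated minima for fixed $K$.

## APPENDIX

Throughout, $e_k$ is the $k$th elementary symmetric polynomial, and $V(\tau)=\prod_i(\tau+p_i)$ for a vector $p$.

**PROOF OF THEOREM 1.** For real numbers $x\ge0$ and $y>0$,

$$\int_0^\infty\Big(\frac{x-y}{1+\tau}-\log\frac{\tau+x}{\tau+y}\Big)d\tau=(x\log x-x)-(y\log y-y).\tag{6}$$

Both sides vanish at $x=y$ and have derivative $\log x$ for $x>0$. The case $x=0$ follows by continuity. For $y=1$, this is the representation in [10].

In (2), we have $\rho-1=\sum_{k=1}^n(e_k(x)-e_k(p))\,\tau^{n-k}/V(\tau)$. Subtract $(e_1(x)-e_1(p))/(1+\tau)$ from this term, add it to $-\log\rho$, and apply (6) to each coordinate. This gives

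$$\Psi_p(x)=a_0+\sum_{k=1}^na_ke_k(x)+\sum_{i=1}^nx_i\log x_i,\tag{7}$$

where $a_0=\Psi_p(0)\ge0$ and

$$a_1=-1+\int_0^\infty\Big(\frac{\tau^{n-1}}{V(\tau)}-\frac1{1+\tau}\Big)d\tau,\qquad a_k=\int_0^\infty\frac{\tau^{n-k}}{V(\tau)}d\tau>0\quad(k\ge2).\tag{8}$$

Using the coefficients of the column $p^\nu$, put $f_\nu(P)=T\sum_{k=0}^Na_k\binom Pk$. This function is convex, since $\binom Pk$ has second difference $\binom P{k-2}\ge0$ for $k\ge2$. The entries of a column of $\mathbf M$ are independent, so $\langle\binom{P_\nu}k\rangle_q=e_k(q^\nu)$. Now (7) yields (3). □

**PROOF OF COROLLARY 1.** For part 1, apply Theorem 1 to the matrix with rows $(p_i,1-p_i)$, and put $f(P)=f_1(P)+f_2(N-P)$.

For part 2, consider the matrices in $\mathcal Q$ whose entries are positive multiples of $1/N$. There are $\binom{N-1}{K-1}^N\ge(N/K)^{(K-1)N}$ of them. Call two *equivalent* if corresponding columns are permutations of each other. A column has at most $\binom{2N-1}N\le4^N$ possible multisets of entries. Hence there are at most $4^{KN}\le16^{(K-1)N}$ classes. Apply Theorem 1 to a member of a largest class. The global minima are exactly the members of that class. □

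Theorem 2 requires a quantitative form of the equality case in (2).

**LEMMA 1.** *There is an absolute constant $c>0$ with the following property. If $p\in(0,1]^n$, $x\in[0,1]^n$, $0<\Delta\le1$, and $x$ has maximum-norm distance at least $\Delta$ from every permutation of $p$, then $\Psi_p(x)\ge(c\Delta/n)^{2n}$.*

**PROOF.** Put $\lambda=\Delta/(4n)$ and $W(\tau)=\prod_i(\tau+x_i)-V(\tau)$, so that $\deg W<n$. Suppose that $|W|<\lambda^n$ on the complex disc $|\tau|\le2$. Let $Y$ be the union of the closed discs of radius $\lambda$ about the points $-p_i$. On $\partial Y$ we have $|V|\ge\lambda^n$, so none of the monic polynomials $V+tW$, $0\le t\le1$, vanishes there. By continuity of roots, each component of $Y$ contains as many of the $-x_i$ as of the $-p_i$. The components have diameter at most $2n\lambda<\Delta$, which contradicts the hypothesis.

Hence $\max_{|\tau|\le2}|W|\ge\lambda^n$. The orthonormal Legendre polynomials of $[1,2]$ of degree less than $n$ are bounded by $C^n$ on this disc, with $C$ absolute. Expanding $W$ in them gives $\int_1^2W^2\ge\lambda^{2n}/(nC^{2n})$. On $[1,2]$ we have $V\le3^n$ and $0<\rho\le2^n$, so Taylor's theorem gives

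$$\rho-1-\log\rho\ge\frac{(\rho-1)^2}{2\cdot4^n}\ge\frac{W^2}{2\cdot36^n}.$$

Integration over $[1,2]$ proves the lemma. □

**PROOF OF THEOREM 2.** Numerical three-dimensional matching is NP-complete [15, problem SP16]. Given three lists of $N$ positive integers and an integer $B$, it asks whether the lists can be reordered so that their $i$th entries sum to $B$ for every $i$. We may assume that all entries are at most $B$. Let the columns of $p$ be the lists divided by $B$, and apply Theorem 1.

If a matching exists, then $\min\mathcal F_1=0$. Suppose that none exists. Then every $q\in\mathcal Q$ has a column at distance at least $1/(3B)$ from all permutations of the corresponding column of $p$. Otherwise, permuting within the columns of $p$ would give row sums that are multiples of $1/B$ and differ from 1 by less than $1/B$, which is a matching. Lemma 1 yields

$$\min\mathcal F_1\ge\gamma:=\big(c/(3BN)\big)^{2N},$$

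where we take $c$ rational. The number $\gamma$ has polynomial bit length.

The integrands in (8) are rational functions with known rational poles. Partial fractions express $a_1,\dots,a_N$, in polynomial time, as rational linear combinations of 1 and logarithms of rationals. The equation $\Psi_{p^\nu}(p^\nu)=0$ then determines $a_0$. We can therefore compute rational tables within $\gamma/12$ of each $f_\nu$ in polynomial time. This changes $\mathcal F_1$ by at most $\gamma/4$, so accuracy $\epsilon=\gamma/8$ distinguishes the two cases.

For the exact problem, there are only $O(N^2)$ triples of cluster sizes, and enumerating them minimizes $\mathcal H$. After subtracting $\min\mathcal H$, the partition function is at least 1. It is a sum of $O(N^2)$ terms, each a multinomial coefficient times $e^{-y}$ with rational $y\ge0$. Its logarithm can thus be computed to error $\epsilon$ in polynomial time. □

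For Theorems 3 and 4, we need a depth estimate and a standard quadrature bound.

**LEMMA 2.** *Let $p_j=e^{-j/\sqrt n}$ for $1\le j\le n$. The $n!$ closed Euclidean balls of radius $\lambda=e^{-14\sqrt n}$ about the permutations of $p$ are disjoint and lie in $(0,1)^n$. We have $\Psi_p\le1$ on these balls and $\Psi_p\ge e^{-49\sqrt n}$ on their boundaries.*

**PROOF.** Put $h=1/\sqrt n$. All gaps in the sequence $1,p_1,\dots,p_n,0$ are at least $hp_n>2\lambda$, which proves the first assertion.

By symmetry, consider $x=p+y$ with $|y|\le\lambda$. Put $u_j=y_j/(\tau+p_j)$ and $u=\sum_j|u_j|$. Then

$$u\le\frac{\sqrt n\,\lambda}{\tau+p_n}\le\frac14,\qquad\Big|\rho-1-\sum_ju_j\Big|\le e^u-1-u\le u^2.$$

Consequently $|\rho-1|\le2u\le1/2$, and

$$(\rho-1)^2/8\le\rho-1-\log\rho\le2(\rho-1)^2.\tag{9}$$

The upper bound gives $\Psi_p\le8n\lambda^2/p_n\le1$.

Now let $|y|=\lambda$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. Put $z_j=y_j/\sqrt{p_j}$ and $k(s)=1/(2\cosh(s/2))$. The Fourier transform of $k$ is $\pi/\cosh(\pi\omega)$. The substitution $\tau=e^s$ and Plancherel's theorem give

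$$\Big\|\sum_ju_j\Big\|^2=\int_{\mathbb R}\Big|\sum_jz_jk(s+jh)\Big|^2ds=\frac1{2\pi}\int_{\mathbb R}\frac{\pi^2}{\cosh^2\pi\omega}\Big|\sum_jz_je^{\mathrm ijh\omega}\Big|^2d\omega.$$

The exponentials are orthogonal on $|\omega|\le\pi/h$. Restricting to this interval bounds the last expression from below by

$$(\pi^2/h)\,e^{-2\pi^2/h}|z|^2\ge9e^{-20\sqrt n}\lambda^2.$$

Moreover, $\|u^2\|\le n\lambda^2p_n^{-3/2}\le e^{-10\sqrt n}\lambda$. Hence $\|\rho-1\|\ge2e^{-24\sqrt n}$, and (9) gives $\Psi_p\ge e^{-48\sqrt n}/2\ge e^{-49\sqrt n}$. □

**LEMMA 3.** *Let $I$ be an interval of length $\ell$. If $g$ is analytic and $|g|\le B$ on the closed disc of radius $\ell$ about the midpoint of $I$, then the $d$-point Gauss–Legendre rule approximates $\int_Ig$ within $4\ell B\,4^{-d}$.*

**PROOF.** By Cauchy's estimates, the Taylor polynomial of degree $2d-1$ is within $2B\,4^{-d}$ of $g$ on $I$. The rule is exact for this polynomial, and its weights are positive with sum $\ell$. □

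**PROOF OF THEOREM 3.** Implied constants depend only on $K$. Set

$$J=\lceil2N^{1/3}\rceil,\quad d=\lceil40\sqrt N\rceil,\quad n=N-(J+1)d,\quad\varepsilon=16^{-d},\quad\delta=e^{-49\sqrt N}.$$

*The thermometer.* Let $s_j,w_j>0$ be the nodes and weights of the $d$-point rules on the $J+1$ intervals $[0,1],[1,2],[2,4],\dots,[2^{J-1},2^J]$. Index them by the sites $j>n$. Note that $\sum_jw_j=2^J$.

Let $\gamma_j$ be the Gibbs distribution of one site with cost $s_j$ for label 1 and cost 0 for the other labels. Then $\gamma_{j1}=g(s_j)$, where

$$g(s)=\frac1{1+(K-1)e^{s/T}},\qquad\int_0^\infty g(s)\,ds=\kappa T,\qquad\kappa=\log\frac K{K-1}.$$

We claim that the denominator of $g$ has modulus at least 1 on the discs of Lemma 3. If $|\operatorname{Im}s|/T\le\pi/2$, this holds because $\operatorname{Re}e^{s/T}\ge0$. That case covers the first disc, as $T\ge1$. The other discs lie in the sector $|\operatorname{Im}s|\le\operatorname{Re}s$, so in the remaining case $|e^{s/T}|>e^{\pi/2}>2$. Lemma 3 and the bound $g(s)\le e^{-s/T}$ on the tail now give

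$$\Big|\sum_jw_j\gamma_{j1}-\kappa T\Big|\le4\cdot2^J4^{-d}+Te^{-2^J/T}.\tag{10}$$

*The cost function.* Take $p$ from Lemma 2, with coefficients $a_k$ from (8). For $\nu<K$, write $x^\nu=(q_{i\nu}/\varepsilon)_{i\le n}$. Define

$$\Theta(q)=\frac1\kappa\sum_{j>n}w_jq_{j1},\qquad E(q)=\varepsilon\sum_{\nu<K}\Big[\sum_{k=1}^na_ke_k(x^\nu)+(1-\log\varepsilon)\,e_1(x^\nu)\Big],$$

$$\mathcal H(\mathbf M)=\sum_{j>n}s_jM_{j1}+\Theta(\mathbf M)E(\mathbf M)+\varepsilon^2(N-P_K).$$

This function does not depend on $T$. Since $V\le(1+\tau)^n$, substituting $v=\tau/(1+\tau)$ in (8) gives

$$a_1+1\ge\int_0^1\frac{v^{n-1}-1}{1-v}\,dv\ge-1-\log n>\log\varepsilon.$$

Thus $E$ has nonnegative coefficients. So does $\mathcal H$ as a polynomial in the $M_{i\nu}$ with $\nu<K$, and each of these variables has a positive linear coefficient. This proves part 1.

*The wells.* The factors $\Theta$ and $E$ involve disjoint sets of sites, and each monomial of $E$ involves distinct sites. Hence $\langle\Theta E\rangle_q=\Theta(q)E(q)$. Put

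$$\Gamma(q)=\sum_{j>n}\sum_\nu q_{j\nu}\log\frac{q_{j\nu}}{\gamma_{j\nu}},\qquad\sigma_i=1-q_{iK}.$$

Equation (7) gives

$$\mathcal F_T/T=\text{const}+\Gamma+\varepsilon\sum_{\nu<K}\Psi_p(x^\nu)+R,\tag{11}$$

$$R=\Big(\frac\Theta T-1\Big)E+\sum_{i\le n}\big[(1-\sigma_i)\log(1-\sigma_i)+\sigma_i\big]+\frac{\varepsilon^2}T\sum_{i\le N}\sigma_i.$$

For each $\nu<K$, choose one of the balls of Lemma 2. Let $U$ be the set of $q$ such that $\Gamma<\varepsilon\delta$ and each $x^\nu$ lies in the interior of its ball. Since $K\varepsilon<1$, the $x^\nu$ range freely over these balls. We obtain $(n!)^{K-1}$ disjoint open sets. The function $\Gamma+\varepsilon\sum_\nu\Psi_p(x^\nu)$ vanishes at a point of $U$ and is at least $\varepsilon\delta$ on $\partial U$.

It remains to bound $R$ on the closure of $U$. There, (7), $a_0\ge0$, and Lemma 2 give $\sum_{k\ge1}a_ke_k(x^\nu)\le1+n$. Hence $0\le E=O(\varepsilon N^{3/2})$. Pinsker's inequality gives $|q_{j1}-\gamma_{j1}|\le\sqrt\varepsilon=4^{-d}$. Together with (10) and $2^J/T\ge2^{N^{1/3}}$, this yields

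$$|\Theta/T-1|\le\kappa^{-1}\big(5\cdot2^J4^{-d}+e^{-2^J/T}\big)=O(e^{-55\sqrt N}).$$

Each square bracket in $R$ lies between 0 and $\sigma_i^2\le K^2\varepsilon^2$, and the last term is at most $N\varepsilon^2$. So $|R|\le\varepsilon\delta/4$ for large $N$, uniformly in $T$. By (11), $U$ is a well of depth $T\varepsilon\delta/2$. Since $\varepsilon\ge e^{-111\sqrt N}/16$, this depth is at least $Te^{-200\sqrt N}$. □

**PROOF OF THEOREM 4.** Put $\delta=Te^{-L}$. For $x\in[0,1]$,

$$x\log x=\int_0^\infty\frac{x(x-1)}{(1+\tau)(x+\tau)}\,d\tau.$$

The modulus of the integrand is at most $1/|1+\tau|$ for $\operatorname{Re}\tau>0$, and at most $\min(1,\tau^{-2})$ for real $\tau>0$. Discard the two tails outside $[2^{-J},2^J]$. On each of the remaining $2J$ dyadic intervals $[\ell,2\ell]$, apply Lemma 3 with $d=J$ and $B=2/\ell$. This gives a rational function $\varphi$ with

$$|\varphi(x)-x\log x|\le16J\,4^{-J}+2\cdot2^{-J}\le10\cdot2^{-J}\qquad(0\le x\le1).$$

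It is an affine function plus a linear combination of $2J^2$ fractions $1/(x+\tau_j)$ with $\tau_j>0$. Put $Y(x)=\prod_j(x+\tau_j)^2$. Both $Y$ and $Y\varphi'$ are polynomials of degree at most $4J^2$, and $Y>0$ on $[0,1]$.

Let $G(q)=\langle\mathcal H\rangle_q+T\sum_{i,\nu}\varphi(q_{i\nu})+l(q)$, where $l$ is linear and $|l|\le\delta/8$ on $\mathcal Q$. Apply Sard's theorem to the gradient map on each of the finitely many faces of $\mathcal Q$. It allows us to choose $l$ so that the restriction of $G$ to the relative interior of every face has only nondegenerate critical points. By the choice of $J$, we have $|G-\mathcal F_T|\le3\delta/8$. Every well of depth $\delta$ therefore contains a local minimum of $G$, which is a critical point on some face.

Fix a face, of dimension $m\le(K-1)N$. In each row $i$, eliminate one nonzero entry $q_{i\mu}$ by the row constraint. Each of the $m$ remaining coordinates $q_{i\nu}$ contributes an equation

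$$(\text{polynomial of degree at most }N-1)+T\varphi'(q_{i\nu})-T\varphi'(q_{i\mu})=0.$$

Multiplication by $Y(q_{i\nu})Y(q_{i\mu})$ gives a polynomial equation of degree at most $N+8J^2$. Nondegenerate critical points remain nonsingular solutions. By Bézout's theorem, there are at most $(N+8J^2)^m$ of them. Finally, $\mathcal Q$ has fewer than $2^{KN}$ nonempty faces. □

The next lemma replaces the functions $f_\nu$ of Theorem 1 by functions that the denominators in (4) can produce.

**LEMMA 4.** *Let $p\in(0,1)^n$ have at most $r$ distinct entries. Let $S$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_n$. There are real numbers $c_1,\dots,c_{2r}$ such that the symmetric function*

$$\Phi(x)=\Big\langle\sum_{l=1}^{2r}\frac{c_l}{S+l}\Big\rangle_x+\sum_ix_i\log x_i$$

*has zero gradient and positive definite Hessian at $p$.*

**PROOF.** We have $\langle1/(S+l)\rangle_x=\int_0^1(1-u)^{l-1}\prod_i(1-ux_i)\,du$. The first term of $\Phi$ is therefore $\int_0^1g(u)\prod_i(1-ux_i)\,du$, where $g$ may be any polynomial of degree less than $2r$. Let $v_1,\dots,v_s$ be the distinct entries of $p$, and define

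$$\Lambda(y)=\int_0^1\frac{g(u)\,u}{1-uy}\prod_i(1-up_i)\,du,\qquad0<y<1.$$

The $2s$ numbers $\Lambda(v_a),\Lambda'(v_a)$ can be prescribed arbitrarily with $\deg g<2s$. To see this, it suffices to show that the linear map from $g$ to these numbers is injective. Suppose that they all vanish. By partial fractions, $g(u)/\prod_a(1-uv_a)^2$ is a linear combination of the functions $1/(1-uv_a)$ and $u/(1-uv_a)^2$. Hence

$$\int_0^1g(u)^2\,\frac{u\prod_i(1-up_i)}{\prod_a(1-uv_a)^2}\,du=0,$$

and $g=0$.

The Gram matrix $A_{ab}=\int_0^\infty d\tau/((\tau+v_a)(\tau+v_b))$ is positive definite. Its entries are $(\log v_a-\log v_b)/(v_a-v_b)$ off the diagonal and $1/v_a$ on it. Let $\eta>0$ be its least eigenvalue, and prescribe

$$\Lambda(v_a)=1+\log v_a,\qquad\Lambda'(v_a)=1/v_a-\eta.$$

Then $\partial_i\Phi(p)=-\Lambda(p_i)+1+\log p_i=0$ and $\partial_i^2\Phi(p)=1/p_i$. For $i\ne j$,

$$\partial_i\partial_j\Phi(p)=\int_0^1\frac{g(u)\,u^2\prod_k(1-up_k)}{(1-up_i)(1-up_j)}\,du.$$

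This equals $(\Lambda(p_i)-\Lambda(p_j))/(p_i-p_j)$ if $p_i\ne p_j$, and $\Lambda'(p_i)$ otherwise. Writing $p_i=v_{a(i)}$, the Hessian is thus

$$\eta I_n+\big[(A-\eta I_s)_{a(i)a(j)}\big]_{i,j}.$$

The second summand is positive semidefinite. □

**PROOF OF THEOREM 5.** Consider the row-stochastic $n\times K$ matrices whose entries are positive multiples of $1/r$. There are $\binom{r-1}{K-1}^n$ of them, in at most $(n+1)^{Kr}$ equivalence classes as defined in the proof of Corollary 1. Choose a class $\mathcal C$ of size at least (5), and a member $p$. Apply Lemma 4 to each column $p^\nu$ to obtain coefficients $c_{\nu l}$ and a function $\Phi_\nu$. Every member of $\mathcal C$ is a strict local minimum of $\sum_\nu\Phi_\nu(q^\nu)$.

*The graph.* Take $n$ *free* sites and, for each label $\nu$, a group of $2r+1$ *auxiliary* sites with *home label* $\nu$. Number each group $1,\dots,2r+1$, and join distinct sites $a,b$ of a group if $a+b>2r+1$. The degrees within a group are $1,\dots,r,r,\dots,2r$.

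This graph is connected and contains a triangle. Its unsigned incidence matrix therefore has full row rank: a vector in the left kernel changes sign along every edge and must vanish. We can thus choose symmetric dissimilarities within a group with any prescribed sums at the sites. In group $\nu$, prescribe the sum $c_{\nu l}$ at one site of each degree $l$, and the sum 0 at the remaining site.

Join every free site to every auxiliary site with dissimilarity 0. Join all auxiliary sites in different groups with a dissimilarity $\Omega$ larger than all the others. Every edge meets an auxiliary site, which gives the bound on the number of edges.

If all auxiliary sites carry their home labels, every site has a neighbor in its cluster. With $k_\nu$ free sites in cluster $\nu$, the cost is then $\sum_{\nu,l}c_{\nu l}/(k_\nu+l)$. On the corresponding face of $\mathcal Q$, we therefore have $\mathcal F_1=\sum_\nu\Phi_\nu$. In the variables of the free sites, choose small disjoint balls about the members of $\mathcal C$. Choose $\delta>0$ such that this function exceeds its central value by at least $2\delta$ on the boundary of each ball.

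*Holding the auxiliary sites.* Write $\mathcal H_A^{\rm pro}=\mathcal H_0+\Omega\mathcal H_1$, where $\mathcal H_0$ and $\mathcal H_1\ge0$ do not depend on $\Omega$. If all auxiliary sites are at home, then $\mathcal H_1=0$. If exactly one is not, it shares a cluster with another group, and $\mathcal H_1\ge1/N$.

Let $\beta(q)$ be the expected number of auxiliary sites not at home. By independence, exactly one is not at home with probability at least $\beta(1-\beta)$. Hence

$$\mathcal F_1=G+\Omega\langle\mathcal H_1\rangle_q,\qquad\langle\mathcal H_1\rangle_q\ge\beta(1-\beta)/N,$$

where $G$ is continuous and independent of $\Omega$. By uniform continuity, there is $0<\beta_0\le1/2$ such that sending all auxiliary sites home changes $G$ by at most $\delta$ whenever $\beta\le\beta_0$. Take $\Omega$ so large that

$$\Omega\beta_0/(2N)\ge\max G-\min G+\delta.$$

For each ball, let $U$ be the product of its interior with $\{\beta<\beta_0\}$. Take as base point the center, with all auxiliary sites at home. At a point of $\partial U$, either the free variables lie on the boundary of the ball or $\beta=\beta_0$. In both cases, $\mathcal F_1$ exceeds its value at the base point by at least $\delta$. This gives $|\mathcal C|$ disjoint wells.

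*Realization by histograms.* As in constant shift embedding [16], we use the invariance of the objective to make the data realizable. Choose $a>0$ and $c$ so that $D\mapsto aD+c$ maps all dissimilarities into $[1-1/N,1]$. The wells persist at $T=a$.

For each edge $\{i,j\}$, introduce a bin in which the histograms $f_i$ and $f_j$ both have mass $1-D_{ij}\le1/N$ and all others have mass 0. Put the remaining mass of each histogram into a bin of its own. The statistic of [1] is $\frac12\sum(f_i-f_j)^2/(f_i+f_j)$, summed over the bins where $f_i+f_j>0$. The shared bin contributes 0, and the other bins contribute $\frac12(D_{ij}+D_{ij})=D_{ij}$. □
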